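# On the undecidability of termination of midpoint-based spatial branch-and-bound algorithms without restriction of the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kirst and Füllner showed that box selection steps based on restriction of the right-hand side make spatial branch-and-bound terminate under a Slater condition. We prove that no algorithm can recognize the problems that need these steps. We consider best-first bisection in which box midpoints, and possibly further points of a fixed grid in each box, are tested for exact feasibility. With lower bounds from interval arithmetic, termination is undecidable for quadratically constrained problems of fixed dimension that satisfy the linear independence constraint qualification at every feasible point and have a single, known, nondegenerate KKT point. If non-isolated minimizers are allowed and ties are broken by age, undecidability persists for McCormick bounds and even for exact bounds. Using a recent Diophantine definition of the integers in the rationals, we also show that, for midpoint tests, the Slater condition cannot be replaced by a decidable condition that is both necessary and sufficient.

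**Keywords** global optimization · branch-and-bound · upper bounding procedure · restriction of the right-hand side · undecidability

**Mathematics Subject Classification** 90C26 · 03D35 · 11U05

## 1 Introduction

This article asks when a spatial branch-and-bound algorithm needs a safeguard in order to terminate. The problems under consideration read

$$P(B):\quad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in I,\quad x\in B,$$

where $B$ is a box and $I$ is finite. We write $M(B)$ for the feasible set and $v^*$ for the minimal value. Given $\varepsilon_v>0$, the task is to find an exactly feasible point and a lower bound that differs from its value by at most $\varepsilon_v$.

The *classical method* always bisects a box with the smallest lower bound and tests points of the new boxes, such as their midpoints, for feasibility. Its lower bounds converge under standard assumptions [6], but it may never meet a feasible point. In the example of [9, Appendix A], adapted there from [10], the feasible set is a thin wedge that all tested midpoints miss.

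One remedy is to move iterates along Mangasarian–Fromovitz directions [10]. Kirst and Füllner [9] propose a simpler one, building on an idea of Mitsos [13]. In every second iteration they select only among boxes that may contain a point with $g_i(x)\le-\delta$ for all $i\in I$. We call this the *restricted method*. It terminates for every $\varepsilon_v>0$ if each global minimizer is a limit of Slater points [9, Corollary 7]. This *Slater condition* follows from the linear independence constraint qualification (LICQ).

In the experiments of [9], the classical method often terminates as well, sometimes in fewer iterations. Two improvements therefore suggest themselves. One would like to use restricted steps only on problems that need them, and to replace the Slater condition by an exact criterion. We show that neither can be achieved by a decidable test. All results concern linear objectives, quadratic constraints, exact arithmetic, and test points from a fixed grid in each box that includes the midpoint.

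- We turn every Diophantine equation into a problem that satisfies LICQ at all feasible points and has a single, nondegenerate KKT point. With interval-type lower bounds, the classical method finds a feasible point if and only if the equation is solvable. Its upper bounds converge to $v^*$ if and only if there are infinitely many solutions (Theorem 5).
- A second construction, with non-isolated minimizers, encodes solvability for McCormick bounds and exact bounds, provided that ties are broken by age (Theorem 6).
- In both settings termination is undecidable in a fixed dimension (Corollary 7). On the first family, the restricted method with interval arithmetic obeys an iteration bound that does not depend on the encoded equation once the dimension is fixed (Proposition 9).
- Without the Slater condition, the upper bounds that the restricted method obtains from midpoints can converge to an uncomputable number, and their convergence to $v^*$ is undecidable (Theorem 10). This result uses the recent preprint [2].

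Undecidability in optimization goes back to Jeroslow [7] and usually rests on unbounded integer variables or periodic functions; see the survey [11]. Continuous polynomial problems, in contrast, are solvable by quantifier elimination [18]. For exactly representable feasible points, hardness results are given in [3], and the existence of rational solutions was recently shown to be undecidable [14]. For linear constraints, points with finite binary expansions can be found in polynomial time when they exist [1].

Theorems 5 and 6 are of a different kind. In our problems the optimal value is known and rational points are dense in the feasible set. What is undecidable is whether the algorithm ever tests one of them. We are not aware of an earlier result of this type. The construction combines the wedge of [9, 10] with the clusters of boxes studied in [5, 8].

Section 2 fixes the algorithms and quotes the facts from logic that we use. The problems are constructed in Sect. 3 and analyzed in Sect. 4. Section 5 examines our assumptions and the Slater condition, and Sect. 6 contains closing remarks. By $\|\cdot\|$ we mean the Euclidean norm, and $\operatorname{diag}(X)$ is the diameter of a box $X$.

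## 2 Preliminaries and assumptions

Throughout, $B=[0,1]^n$, the function $f$ is linear, and the $g_i$ are polynomials of degree at most two with rational coefficients.

### 2.1 The classical and the restricted method

Repeatedly halving a longest edge, with ties among edges resolved by any fixed rule, produces a binary *tree* of boxes with root $B$. The tree contains every cube $h(a+[0,1]^n)\subseteq B$ with $h=2^{-k}$ and $a\in\mathbb Z^n$.

Let $\ell(X)\le\inf\{f(x): x\in X\cap M(B)\}$ and $\ell_{g_i}(X)\le\min_X g_i$ be lower bounding procedures. Following [9, 10], such a procedure is *monotone* if its value does not decrease on passing to a sub-box. It is *convergent* if, along every nested sequence of boxes shrinking to a point, it has the same limit as the quantity it bounds.

**Assumption A** The procedures $\ell$ and $\ell_{g_i}$ are monotone and convergent, and $\ell(X)\ge\min_X f$ for all $X$.

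The first part is [9, Assumption 1]. The second says that the linear objective is not relaxed. We call $\ell$ *of interval type* if $\ell(X)\in\{\min_X f,+\infty\}$ for all $X$. The main example is

$$\ell(X)=\begin{cases}\min_X f&\text{if }\max_{i\in I}\ell_{g_i}(X)\le0,\\+\infty&\text{otherwise,}\end{cases}\tag{1}$$

which results from applying interval arithmetic to each function separately.

Algorithm 1 of [9] keeps a list $\mathcal L$ of boxes, initially $\{B\}$. In iteration $k$ it selects a box, replaces it by those of its children $Y$ with $\ell(Y)<\infty$, and tests points of the children for feasibility. The best feasible value found so far is $u_k$, with $u_k=+\infty$ if there is none. Boxes with $\ell(X)>u_k$ are removed, and $\widehat v_k$ is the smallest lower bound in the list. The algorithm stops once $u_k-\widehat v_k\le\varepsilon_v$ or $\mathcal L=\emptyset$.

A *normal step* selects a box with the smallest lower bound in $\mathcal L$. A *restricted step* does the same within

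$$\overline{\mathcal L}=\{X\in\mathcal L:\ \max_{i\in I}\ell_{g_i}(X)\le-\delta_k\},$$

and divides nothing if this set is empty. The parameter $\delta_k>0$ is multiplied by a fixed $\gamma\in(0,1)$ whenever a restricted step finds $\overline{\mathcal L}$ empty or a test point is feasible. Otherwise it is unchanged. The restricted method alternates between the two kinds of steps, and the classical method performs only normal steps.

Unless a tolerance is mentioned, we refer to the run with $\varepsilon_v=0$ and put $u_\infty=\inf_k u_k$. The runs with $\varepsilon_v>0$ are initial segments of this run. We also fix an even integer $D\ge2$.

**Assumption B** When a box $X$ with longest edge $2h$ is divided, the midpoints of both children are tested. Any further test points belong to $X\cap (h/D)\mathbb Z^n$.

The midpoints belong to this set as well, and the further points may be chosen adaptively. Already $D=2$ admits all vertices and all centers of faces of both children.

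**Lemma 1** *Let $M(B)\ne\emptyset$, let Assumption A hold, and suppose that no test point is a global minimizer. Then the classical method has the following properties.*

*(a) Every selected box satisfies $\min_X f\le v^*$.*

*(b) It terminates for every $\varepsilon_v>u_\infty-v^*$. Termination requires a feasible test point of value at most $v^*+\varepsilon_v$.*

*(c) Every box of the tree with $\ell(X)<v^*$ is selected.*

*(d) If $\ell(B)=v^*$ and ties are broken in favor of an oldest box, then every box of the tree that contains a global minimizer is selected.*

*Proof* A box with $\ell(X)\le v^*$ leaves the list only by being selected. So the list always has a box containing a minimizer, and $\widehat v_k\le v^*<u_k$. This gives (a) and the second claim of (b), and it shows that the run is infinite.

For $\eta>0$, only finitely many boxes of the tree satisfy $\ell(X)\le v^*-\eta$. Otherwise monotonicity and König's lemma would give an infinite path of such boxes, contrary to convergence. Hence $\widehat v_k\to v^*$, which completes (b). In particular, no box with $\ell(X)<v^*$ stays in the list forever, and (c) follows by induction along the path from the root.

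In (d), all bounds are at least $v^*$, with equality for boxes containing a minimizer. Such a box waits only for the finitely many boxes that are at least as old. The same induction applies. □

### 2.2 Diophantine sets

We use the following three results. The abbreviation c.e. stands for computably enumerable.

**(H1)** (Davis, Putnam, Robinson and Matiyasevich; see [12].) From a program enumerating a set $K\subseteq\mathbb N^k$ one can compute an integer polynomial $\Phi$ such that $a\in K$ if and only if $\Phi(a,\cdot)$ has an integer zero.

**(H2)** (Single-fold representations [15].) For every c.e. set $K\subseteq\mathbb N^k$ there is an integer polynomial $\Phi$ such that $\Phi(a,\cdot)$ has exactly one zero in natural numbers if $a\in K$, and none otherwise.

**(H3)** ([2]; see also [17].) There is an integer polynomial $R$ such that a rational number $\xi$ is an integer if and only if $R(\xi,\cdot)$ has a rational zero.

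The last two results are taken from recent preprints. We use (H2) only in Corollary 8 and (H3) only in Theorem 10. We write $W_a\subseteq\mathbb N$ for the c.e. set with index $a$. Deciding whether $W_a$ is infinite is $\Pi^0_2$-complete, and thus harder than the halting problem [16].

## 3 Incorporation of Diophantine equations into regular problems

The idea is to make the feasible set so thin that it can meet the test points only along one edge of its tangent cone. On this edge the linear parts of the relevant constraints vanish, so their quadratic parts decide feasibility. The grid supplies the integer unknowns.

We put

$$b=D+1,\qquad \theta=\tfrac12-\tfrac1b\in\left[\tfrac16,\tfrac12\right),\qquad N=4Db,\qquad c=\tfrac1{24b}.$$

Since $b$ is odd, there is an even $\nu>0$ with $2^\nu\equiv1\pmod b$. Let $H=\{2^{-\nu k}:k\ge1\}$.

In Sects. 3 and 4 the objective is $f(x)=x_1$. We use affine coordinates $(t,y,s)$, where

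$$t=(x_1-1/b)/\theta$$

and the components of the vectors $y$ and $s$ are the differences $x_j-x_1$, $j=2,\dots,n$. If all these coordinates have absolute value at most $c$, then $|x_j-1/b|\le2c$ for all $j$. Such a point lies in the interior of $B$.

**Lemma 2** *Let Assumption B hold.*

*(a) No test point has $t=0$. Let $X$ be a box of the tree with longest edge $2h$ and $\min_X f\le1/b$, and let $x$ be one of its test points with $t\ge0$. Then the components of $y$ and $s$ lie in $(h/D)\mathbb Z$, and*

$$t\le12h,\qquad f(x)-\frac1b\ge\frac h{Db}.\tag{2}$$

*Moreover, the components of $y/t$ and $s/t$ are rational numbers with denominators at most $N$.*

*(b) Let $h\in H$, and let $x\in B$ have $t=h$ and all components of $y$ and $s$ in $h\mathbb Z$. Then $x$ is the midpoint of a cube $Y\neq B$ of the tree with $\min_Y f<1/b$. This cube contains the point with the same $y$ and $s$ and with $t=0$.*

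*Proof* (a) Every test point has $x_1=ah/D$ with $a\in\mathbb Z$. Thus $x_1-1/b=jh/(Db)$ with the integer $j=ab-D/h$. Since $b>1$ is coprime to $D/h$, we have $j\ne0$.

Under the further hypotheses, $0<x_1-1/b\le2h$. This gives $1\le j\le2Db$ and (2). Each component of $y$ or $s$ has the form $a'h/D$ with $a'\in\mathbb Z$, and its quotient by $t$ equals $a'(b-2)/(2j)$.

(b) Since $1/h\equiv1\pmod b$, we have $1/b=h(a+1/b)$ for an integer $a$. Hence $x_1=1/b+\theta h=h(a+1/2)$, and all components of $x$ are odd multiples of $h/2$. The cube $Y$ with edge length $h$ and midpoint $x$ satisfies $\min_Yf=ha<1/b$. It contains $x-\theta h(1,\dots,1)^\top$. □

The next lemma is the usual reduction to quadratic equations (see [12]), with an addition that excludes small denominators.

**Lemma 3** *From an integer polynomial $\Phi$ in $d_0$ unknowns one can compute rational quadratic forms $q_1,\dots,q_r$ on $\mathbb R^{1+d}$ with the following properties, where $Z=\{z\in\mathbb Z^d: q_i(1,z)=0\text{ for all }i\}$.*

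*(a) The absolute values of the coefficients of each $q_i$ sum to at most one.*

*(b) Projection to the first $d_0$ components maps $Z$ bijectively onto the integer zeros of $\Phi$.*

*(c) If all components of $z\in\mathbb Q^d$ have denominators at most $N$ and $q_i(1,z)=0$ for all $i$, then $z\in Z$.*

*The numbers $d$ and $r$ can be chosen to depend only on $D$, $d_0$ and a bound on the degree of $\Phi$.*

*Proof* Choose $e\ge\deg\Phi$ with $2^e>N$. For each monomial of degree $2,\dots,e$, introduce an unknown and an equation that expresses it as a product of two earlier unknowns. Then $\Phi=0$ becomes a linear equation. Homogenize all equations to degree two and scale them to obtain (a). Property (b) holds by construction.

In (c), if some $z_j$ with $j\le d_0$ were not an integer, the component $z_j^e$ would have denominator at least $2^e>N$. So these components are integers, and hence all components are. □

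We now define the two problems.

**The problem $P_1(\Phi)$.** Let $y\in\mathbb R^d$, $w=(t,y)$, $m=2r+1$, $s\in\mathbb R^m$ and $\alpha=2^{-\nu-1}c$. Put

$$p_i=q_i(w),\quad p_{r+i}=-q_i(w)\quad(i=1,\dots,r),\qquad p_m=\alpha t-\|w\|^2 .$$

We minimize $x_1$ over $B$ subject to

$$p_i\le s_i\quad(i=1,\dots,m),\qquad \sum_{i=1}^m s_i\le(\alpha+c)t-2\|w\|^2.\tag{3}$$

**The problem $P_2(\Phi)$.** Let $y=(y_0,\dots,y_d)$, $m=2r+d+3$, $s\in\mathbb R^m$ and $c'=c/m$. The polynomials $p_1,\dots,p_m$ are, in this order,

- the *first group* $q_1(y),\dots,q_r(y),\ y_0^2,\ y_0y_1,\dots,y_0y_d$;
- the *second group* $ts_1,\dots,ts_r,\ t(s_{r+1}-t)$;
- the polynomial $p_m=-\sum_{i<m}p_i$.

We minimize $x_1$ over $B$ subject to

$$p_i\le s_i\quad(i=1,\dots,m),\qquad\sum_{i=1}^m s_i\le c't,\qquad t\le c',\qquad -c'\le y_j\le c'\quad(j=0,\dots,d).\tag{4}$$

In both problems we write $\sigma_i=s_i-p_i$. Each $p_i$ involves only $t$, $y$ and those $s_j$ with $j<i$. Therefore $x\mapsto(t,y,\sigma)$ is a diffeomorphism of $\mathbb R^n$.

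**Lemma 4** *Both problems have $v^*=1/b$, their feasible sets lie in the interior of $B$, and LICQ holds at every feasible point. The only KKT point of $P_1(\Phi)$ is its global minimizer $x^*=(1/b,\dots,1/b)^\top$. It satisfies strict complementarity and the second-order sufficient condition.*

*Proof* The regularity properties are invariant under diffeomorphisms, so we may verify them in the coordinates $(t,y,\sigma)$. There, (3) becomes the convex system

$$\sigma\ge0,\qquad\sum_i\sigma_i+\|w\|^2\le ct.\tag{5}$$

It implies $t\ge0$ and $\|w\|^2\le ct$, hence $\|w\|\le c$. By Lemma 3(a) and $\alpha\le c$ we also get $|p_i|\le ct$, so that

$$|s_i|\le2ct\qquad(i=1,\dots,m).\tag{6}$$

Thus all solutions of (3) are interior to $B$. The only solution with $t=0$ is $x^*$.

The gradient of the last constraint in (5) lies in the span of the other active gradients only if $\sigma=0$ and $w=(c/2,0)$. At that point the last constraint is inactive, so LICQ holds. By convexity, every KKT point is a global minimizer. At $x^*$ all multipliers equal $\theta/c>0$. On the tangent space $\{t=0,\sigma=0\}$, the Hessian of the Lagrangian is $2\theta/c$ times the identity.

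In $P_2(\Phi)$ we have $\sum_i p_i=0$. So (4) describes the product of the full-dimensional simplex $\{(t,\sigma):\sigma\ge0,\ \sum_i\sigma_i\le c't,\ t\le c'\}$ and a cube, with one constraint for each facet. The active gradients are therefore independent, and the minimum of $t$ is zero.

It remains to check the box constraints. For the first group we have $|p_i|\le c'^2$ and $|s_i|\le2c'^2\le c'$. Consequently,

$$|p_i|\le2c't\quad\text{for the second group.}\tag{7}$$

It follows that $|s_i|\le2mc'^2\le c$ for all $i$. Again all solutions are interior to $B$. □

In particular, both problems satisfy the Slater condition [9, Remark 3].

## 4 Proof of undecidability

### 4.1 Upper bounds of the classical method

Put $\rho(z)=1+\|z\|^2$, $\kappa_1=\theta\alpha$ and $\kappa_2=\theta c$. These constants depend only on $D$. Our main result describes, up to these constants, all upper bounds that the classical method finds.

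**Theorem 5** *Let Assumptions A and B hold, let $\ell$ be of interval type, and apply the classical method to $P_1(\Phi)$ with arbitrary tie-breaking. Then every feasible test point $x$ satisfies*

$$\frac{\kappa_1}{\rho(z)}\le f(x)-v^*\le\frac{\kappa_2}{\rho(z)}\tag{8}$$

*for some $z\in Z$. Conversely, for every $z\in Z$ the method finds a feasible test point with (8). In particular,*

- *$u_\infty=+\infty$ if $\Phi$ has no integer zero;*
- *$v^*<u_\infty<+\infty$ if $\Phi$ has a finite, positive number of integer zeros;*
- *$u_\infty=v^*$ if $\Phi$ has infinitely many integer zeros.*

*Proof* No test point has $t=0$, so Lemma 1 applies. Let $x$ be a feasible test point of a selected box with longest edge $2h$. By Lemma 1(a), Lemma 2(a) and (6),

$$|s_i|\le24ch=h/b<h/D .$$

As $s_i\in(h/D)\mathbb Z$, we conclude that $s=0$. Now (3) and (5) yield

$$q_i(w)=0\quad(i=1,\dots,r),\qquad\alpha t\le\|w\|^2\le ct .$$

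The vector $z=y/t$ lies in $Z$ by Lemmas 2(a) and 3(c). Since $\|w\|^2=t^2\rho(z)$ and $f(x)-v^*=\theta t$, we obtain (8).

Conversely, let $z\in Z$. The interval $[\alpha/\rho(z),\,c/(2\rho(z))]$ lies in $(0,1)$, and its endpoints have ratio $2^\nu$. So it contains some $h\in H$. The point with

$$t=h,\qquad y=hz,\qquad s=0$$

satisfies (3) and (8). By Lemma 2(b) it is the midpoint of a cube $Y$ with $\min_Yf<v^*$. Since $Y$ contains a feasible point and $\ell$ is of interval type, $\ell(Y)=\min_Yf$. By monotonicity and Lemma 1(c), the parent of $Y$ is selected, so the midpoint of $Y$ is tested.

The three cases follow from Lemma 3(b), because $\rho$ is unbounded on every infinite subset of $\mathbb Z^d$. □

Interval-type bounds are weak, and one might hope that better bounds remove the phenomenon. The second construction shows that in general they do not.

**Theorem 6** *Let Assumptions A and B hold and apply the classical method to $P_2(\Phi)$. Suppose that $\ell$ is of interval type, or that $\ell(B)=v^*$ and ties are broken in favor of an oldest box. Then $u_\infty=v^*$ if $\Phi$ has an integer zero, and $u_\infty=+\infty$ otherwise.*

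*Proof* Let $x$ be a feasible test point of a selected box with longest edge $2h$. As before, Lemma 2(a) applies. The number $\sum_is_i=\sum_i\sigma_i$ lies in $(h/D)\mathbb Z$ and in $[0,12c'h]$, so it vanishes. Hence $s_i=p_i$ for all $i$.

For the second group, (7) now gives $|s_i|\le24c'h<h/D$, so that $p_i=s_i=0$. Since $t>0$, this means $s_1=\dots=s_r=0$ and $s_{r+1}=t$. In terms of the first group,

$$q_i(y)=0\quad(i=1,\dots,r),\qquad y_0^2=t.$$

The numbers $z_j=y_j/y_0=s_{r+1+j}/t$, $j=1,\dots,d$, have denominators at most $N$ and satisfy $q_i(1,z)=0$. By Lemma 3, $\Phi$ has an integer zero.

Conversely, let $z\in Z$ and $h\in H$. Consider the point with

$$t=h,\qquad y=\sqrt h\,(1,z),\qquad\sigma=0 .$$

It is feasible for all sufficiently small $h$. The first group takes the values $0,\dots,0,h,hz_1,\dots,hz_d$, and the second group vanishes. Moreover, $1/\sqrt h$ is an integer because $\nu$ is even. Thus all components of $y$ and $s$ lie in $h\mathbb Z$, and the point is the midpoint of a cube $Y$ as in Lemma 2(b).

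Replacing $t=h$ by $t=0$ while keeping $y$ and $s$ changes none of the values $p_i$, and $\sum_i s_i=0$. The resulting point is therefore a global minimizer, and it lies in $Y$. The parent of $Y$ is selected by Lemma 1(c) if $\ell$ is of interval type, and by Lemma 1(d) in the other case. Hence $u_\infty\le v^*+\theta h$ for all small $h\in H$. □

**Remark 1** The condition $\ell(B)=v^*$ holds for exact bounds. It also holds for every relaxation that replaces each monomial $x_jx_k$ by one new variable and keeps the resulting linear constraints, as the McCormick and Shor relaxations do. Indeed, the first $m+1$ constraints of (4) add up to $0\le c't$.

**Corollary 7** *In the setting of either Theorem 5 or Theorem 6, there is a dimension $n$, depending only on $D$, with the following property. For every fixed $\varepsilon_v>0$, no algorithm decides whether the classical method terminates on a given $n$-dimensional problem of the respective family. In the setting of Theorem 5, moreover, no computable function of the problem bounds the length of all terminating runs.*

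*Proof* Let $K\subseteq\mathbb N$ be c.e. and undecidable, and let $\Phi_a=\Phi(a,\cdot)$ be as in (H1). Add an unknown that does not occur in $\Phi$, so that $\Phi_a$ has either no integer zeros or infinitely many. By Lemma 3, the dimension of the resulting problems does not depend on $a$. By Theorems 5 and 6 and Lemma 1(b), the method terminates if and only if $a\in K$.

The box selected in iteration $k$ has longest edge $2h\ge2^{1-k}$. By (2), a feasible point found in this iteration satisfies

$$f(x)-v^*\ge2^{-k}/(Db).\tag{9}$$

By (8), termination on $P_1(\Phi_a)$ within $k$ iterations thus requires some $z\in Z$ with $\rho(z)\le\kappa_2Db\,2^k$. A computable bound on $k$ would reduce membership in $K$ to a finite search. □

### 4.2 Comparison with the restricted method

Theorem 5 records the number and the size of the solutions as well as their existence. Together with (H2), this gives a stronger conclusion.

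**Corollary 8** *In the setting of Theorem 5, the following statements hold in a fixed dimension that depends only on $D$.*

*(a) It is $\Pi_2^0$-hard to decide whether the classical method terminates for all $\varepsilon_v>0$.*

*(b) For every computable $F:\mathbb N\to\mathbb N$ there is a problem $P_1(\Phi)$ on which the classical method terminates for all $\varepsilon_v>0$, but needs more than $F(j)$ iterations for $\varepsilon_v=1/j$ and infinitely many $j$.*

*Proof* Apply (H2) to $\{(a,e):e\in W_a\}$. Fix $a$, and replace $e$ and each remaining unknown by a sum of four squares. This gives a polynomial $\Phi_a$ whose set $Z$ is the disjoint union of finite, non-empty sets $Z_a(e)$, $e\in W_a$. Thus $Z$ is infinite if and only if $W_a$ is. Part (a) follows from Theorem 5 and Lemma 1(b).

For $e\in W_a$, the set $Z_a(e)$ can be computed by searching for the unique zero in (H2). Its elements satisfy $\rho(z)>e$, since $e$ is the sum of the squares of four components of $z$.

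By the recursion theorem [16], there is an index $a$ of the following enumeration, which refers to $a$ itself. First output $e_1=1$. Having output $e_1,\dots,e_i$, compute an integer $j_i$ with

$$\kappa_1j_i>\rho(z)\quad\text{for all }z\in Z_a(e_1)\cup\dots\cup Z_a(e_i),$$

and output an integer $e_{i+1}>\max\{e_i,\ \kappa_2Db\,2^{F(j_i)}\}$. Each search succeeds, because it concerns a number that has already been output. So $W_a$ is infinite, $j_i\to\infty$, and the method terminates on $P_1(\Phi_a)$ for every positive tolerance.

Termination with $\varepsilon_v=1/j_i$ requires a feasible test point with $f(x)-v^*\le1/j_i$. By the left inequality in (8), the corresponding $z$ lies in none of $Z_a(e_1),\dots,Z_a(e_i)$. Hence $\rho(z)>e_{i+1}$, and the right inequality gives $f(x)-v^*<2^{-F(j_i)}/(Db)$. By (9), this point is found after iteration $F(j_i)$. □

The restricted method is insensitive to the encoded equation. A crude bound suffices to show this.

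**Proposition 9** *Let Assumptions A and B hold, let $\ell$ be given by (1), and suppose that $\ell_{g_i}(X)\ge\max_Xg_i-L\operatorname{diag}(X)$ for all $i$ and $X$. For $0<\varepsilon_v\le c$, the restricted method terminates on $P_1(\Phi)$ within $\exp(C\varepsilon_v^{-n})$ iterations, where $C$ depends only on $n$, $D$, $L$, $\delta_0$ and $\gamma$.*

*Proof* Write $\varepsilon=\varepsilon_v$. For $\eta\le1$, the tree has $O(\eta^{-n})$ boxes of diameter greater than $\eta$. Let $\widehat x$ be the point with $t=\varepsilon/2$, $y=0$ and $\sigma_i=(ct-t^2)/(m+1)$ for all $i$. Then $f(\widehat x)\le v^*+\varepsilon/4$, and all constraint values at $\widehat x$ are at most $-\beta$, where $\beta=c\varepsilon/(4n)$.

Consider the iterations with $u_k>v^*+\varepsilon/2$. During these, the list has a box containing $\widehat x$. After $O(\log(1/\varepsilon))$ reductions we have $\delta_k\le\beta$. From then on $\overline{\mathcal L}\ne\emptyset$, and every selected box satisfies $\min_Xf\le v^*+\varepsilon/4$. A further reduction requires a feasible test point. Its value exceeds $v^*+\varepsilon/2$, so the selected box has diameter greater than $\varepsilon/4$. There are therefore $O(\varepsilon^{-n})$ reductions in total, and $\delta_k\ge\exp(-O(\varepsilon^{-n}))$.

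A restricted step without a reduction selects a box of $\overline{\mathcal L}$ that contains an infeasible point. Such a box has diameter greater than $\delta_k/L$. Since every second step is restricted, there are at most $\exp(O(\varepsilon^{-n}))$ iterations with $u_k>v^*+\varepsilon/2$.

Finally, the $m+1\le n$ constraint functions add up to $\|w\|^2-ct$. So $-ct\le nL\operatorname{diag}(X)$ on every box with $\ell(X)<\infty$. If $\ell(X)<v^*-\varepsilon/2$, it follows that $\operatorname{diag}(X)>c\varepsilon/(nL)$. Hence $\widehat v_k\ge v^*-\varepsilon/2$ after $O(\varepsilon^{-n})$ normal steps. □

By Lemma 3(a), the coefficients of (3) are bounded in terms of $n$. If interval arithmetic is applied monomial by monomial, $L$ can therefore be chosen to depend only on $n$. For a fixed tolerance, a single number then bounds the iterations of the restricted method on all problems $P_1(\Phi_a)$ of Corollary 7.

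## 5 Discussion of the assumptions

Assumption B excludes local solvers and the perturbation step of [10]. Some such restriction is necessary, since any method that returns an exact KKT point solves $P_1(\Phi)$. Our problems are also carefully aligned with the bisection grid, and we make no claim about randomly perturbed data.

Theorem 5 combines a unique rational minimizer with weak bounds, whereas Theorem 6 combines exact bounds with a continuum of minimizers. The stronger halves of these statements cannot be merged.

**Remark 2** Suppose that $\ell$ is exact, that ties among boxes are broken by age and ties among edges by index, and that only midpoints are tested. If $P(B)$ has a unique, given, rational minimizer $x^*$, then it is decidable whether the classical method has $u_\infty=v^*$.

Indeed, unless $x^*$ itself is tested, the selected boxes are exactly those containing $x^*$. The test points arising from such boxes with longest edge $2^{-k}$ have the form $x^*+2^{-k}\zeta$. Here $\zeta$ runs through a finite set that is eventually periodic in $k$, with computable period and preperiod, because $2^kx^*$ is eventually periodic modulo $\mathbb Z^n$. Now $u_\infty=v^*$ if and only if $\zeta=0$ occurs, or some recurring $\zeta$ satisfies $g_i(x^*+h\zeta)\le0$ for all $i$ and all small $h>0$. Both conditions can be checked.

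We turn to the Slater condition. For polynomial data it is decidable [18]. Kirst and Füllner note that, when it fails, their upper bounds remain valid but need not converge to $v^*$. The next result shows how arbitrary the limit can be. A number is *dyadic* if it lies in $\mathbb Z[1/2]$, that is, if it is a binary floating-point number of some finite precision.

**Theorem 10** *From a program enumerating a set $S$ of dyadic numbers in $(0,1)$ one can compute a problem $P(B)$ with linear objective, quadratic constraints and $v^*=0$ that has the following properties.*

*(a) The objective values of its feasible dyadic points are exactly the elements of $S$.*

*(b) Under Assumption A, the restricted method with midpoints as its only test points has $u_\infty=\inf S$.*

*Proof* By (H1) and (H3), we can compute a non-zero integer polynomial $\Psi$ such that a rational number $\xi$ lies in $S$ if and only if $\Psi(\xi,\cdot)$ has a rational zero. Consider the polynomial system

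$$\tau^{1+\deg\Psi}\,\Psi(\xi,y/\tau)=0,\qquad\tau\lambda=(3\mu_1-1)(5\mu_2-1),\qquad\xi\ge0.\tag{10}$$

The second equation adapts a standard way of expressing $\tau\ne0$; compare [4]. Its right-hand side has no dyadic zero. So every dyadic solution has $\tau\ne0$, and hence $\xi\in S$.

Conversely, let $\xi\in S$ and let $y^0$ be a rational zero of $\Psi(\xi,\cdot)$. Write a common denominator of $y^0$ as $k_1k_2$ with $3\nmid k_1$ and $5\nmid k_2$. For large $j$, the number $\tau=2^{-j}k_1k_2$ and the components of $y=\tau y^0$ are dyadic and lie in $(-1,1)$. The dyadic $\mu_1$ with $3\mu_1-1\in k_1\mathbb Z[1/2]$ are dense in $\mathbb R$, and so are the dyadic $\mu_2$ with $5\mu_2-1\in k_2\mathbb Z[1/2]$. Choosing them close to $1/3$ and $1/5$ gives a dyadic solution of (10) with all components in $(-1,1)$.

As in Lemma 3, introduce variables for monomials, so that only product equations and non-constant linear constraints remain. Write each equation as two inequalities. Replace each variable $v$ by $x_v-x_v'$ with $x_v,x_v'\in[0,1]$, and minimize $\xi$. All constraint functions of this problem have nowhere vanishing gradients. Taking $\mu_1=1/3$ and all other variables of (10) equal to zero shows that $v^*=0$.

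A dyadic solution with components in $(-1,1)$ is represented by

$$x_v=h/2+\max\{v,0\},\qquad x'_v=h/2+\max\{-v,0\}.$$

For small $h=2^{-k}$, this is the midpoint of a cube of the tree. This proves (a) and the inequality $u_\infty\ge\inf S$. Since $u_k>0\ge\widehat v_k$, the run is infinite.

Next, $\delta_k\to0$. Otherwise $\delta_k$ would eventually equal some $\delta>0$, and infinitely many boxes would satisfy $\max_i\ell_{g_i}(X)\le-\delta$. König's lemma and Assumption A would then give a point with $g_i\le-\delta$ for all $i$. This is impossible, because the constraints include opposite pairs.

Suppose now that $u_\infty>\xi$ for some $\xi\in S$, and let $Y$ be a cube with a feasible midpoint of value $\xi$. Then $Y$ is never created. Its ancestors have lower bounds at most $\xi$, so one of them, say $X$, stays in the list forever. The gradients do not vanish at the midpoint of $Y$, and therefore $\ell_{g_i}(X)\le\min_Yg_i<0$ for all $i$.

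Thus $X\in\overline{\mathcal L}$ for all large $k$. From then on, every selected box has lower bound at most $\xi$, and $\delta_k$ is reduced only when a feasible point is found. As $\delta_k\to0$, this happens for infinitely many boxes. Their diameters tend to zero, so Assumption A gives $u_\infty\le\xi$, a contradiction. □

For $S=\{2^{-e-1}:e\in W_a\}$, the upper bounds converge to $v^*$ if and only if $W_a$ is infinite. Hence no decidable, or even c.e., condition on quadratically constrained problems is necessary and sufficient for the conclusion of [9, Theorem 4] with midpoint tests.

If $S$ consists of the numbers $1-\sum_{e\in E}4^{-e-1}$ for the finite non-empty subsets $E$ of an undecidable c.e. set, then the limit of the upper bounds is uncomputable. By part (a), no method that returns feasible binary floating-point points can get below this limit.

## 6 Conclusions

Without restricted steps, best-first bisection with grid test points can simulate the search for solutions of any Diophantine equation. With interval-type bounds this happens on problems with a single nondegenerate KKT point. With exact bounds and tie-breaking by age, it still happens under LICQ.

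Consequently, every decidable rule that switches the safeguard of Kirst and Füllner on or off must either use it unnecessarily on some of these problems or omit it where it is needed. This supports their proposal to include it by default. Likewise, by Theorem 10, every decidable sufficient condition for their method with midpoint tests misses problems on which its upper bounds converge to $v^*$.

We have not tried to minimize the dimension. We also leave open whether termination is decidable for convex problems, and whether Remark 2 extends to irrational minimizers.

## Appendix A Illustrative example

Let $D=2$ and $\Phi=z_1^2-61z_2^2+1$. Then $t=6x_1-2$, $N=24$ and $c=1/72$, and the choice $\nu=2$ gives $\alpha=1/576$. The forms

$$q_j=\tfrac12\,(y_j^2-ty_{j+2})\quad(j=1,\dots,6),\qquad q_7=\tfrac1{63}\,t\,(y_3-61y_4+t)$$

have properties (a)–(c) of Lemma 3, because they enforce $z_7=z_1^8$ and $z_8=z_2^8$. The resulting problem $P_1(\Phi)$ has 24 variables and 16 quadratic constraints. Its only KKT point is $(1/3,\dots,1/3)^\top$.

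The Pell equation $\Phi=0$ has infinitely many solutions. So the classical method with interval-type bounds terminates for every positive tolerance. However, the smallest positive solution is $(29718,3805)$, which gives $\rho(z)>29718^{16}>10^{71}$ on $Z$.

By (2) and (8), a selected box with longest edge $2h$ yields a feasible test point only if $h/6\le1/(432\rho(z))$ for some $z\in Z$. Thus no feasible point is found before a box with all edges shorter than $10^{-72}$ is divided, even if all vertices and centers of faces are tested.

## References

1. Abdi, A., Cornuéjols, G., Guenin, B., Tunçel, L.: Dyadic linear programming and extensions. arXiv:2309.04601 (2023)
2. Bhargava, M., Burungale, A.: A Diophantine definition of $\mathbb Z$ in $\mathbb Q$. arXiv:2611.16130 (2026)
3. Bienstock, D., Del Pia, A., Hildebrand, R.: Complexity, exactness, and rationality in polynomial optimization. Math. Program. **197**, 661–692 (2023)
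4. Denef, J., Lipshitz, L.: Diophantine sets over some rings of algebraic integers. J. London Math. Soc. (2) **18**, 385–391 (1978)
5. Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Global Optim. **5**, 253–265 (1994)
6. Horst, R., Tuy, H.: Global Optimization: Deterministic Approaches. Springer, Berlin (1996)
7. Jeroslow, R.G.: There cannot be any algorithm for integer programming with quadratic constraints. Oper. Res. **21**, 221–224 (1973)
8. Kannan, R., Barton, P.I.: The cluster problem in constrained global optimization. J. Global Optim. **69**, 629–676 (2017)
9. Kirst, P., Füllner, C.: On the use of restriction of the right-hand side in spatial branch-and-bound algorithms to ensure termination. Comput. Optim. Appl. **90**, 691–720 (2025)
10. Kirst, P., Stein, O., Steuermann, P.: Deterministic upper bounds for spatial branch-and-bound methods in global minimization with nonconvex constraints. TOP **23**, 591–616 (2015)
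11. Liberti, L.: Undecidability and hardness in mixed-integer nonlinear programming. RAIRO Oper. Res. **53**, 81–109 (2019)
12. Matiyasevich, Y.V.: Hilbert's Tenth Problem. MIT Press, Cambridge (1993)
13. Mitsos, A.: Global optimization of semi-infinite programs via restriction of the right-hand side. Optimization **60**, 1291–1308 (2011)
14. OpenAI: Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math (2026)
15. OpenAI: Single-fold Diophantine representations. Preprint, github.com/openai/math (2026)
16. Soare, R.I.: Recursively Enumerable Sets and Degrees. Springer, Berlin (1987)
17. Sun, Z.-W.: $\mathbb Z$ is diophantine over $\mathbb Q$ with 26 unknowns. arXiv:2611.14605 (2026)
18. Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press, Berkeley (1951)
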